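# Screening and Sizing Structured Anomalies That Cannot Be Recovered

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structured normal means model there is a wide range of signal strengths in which an anomaly can be detected but not recovered. In this range the maximum likelihood estimator can misjudge even its size. We determine what can still be learned about the location and size of the anomaly. A *screening rule* returns a set of coordinates, and pays both for the signal it misses and for each coordinate it keeps. For every down-closed set of nonnegative mean vectors and every price per coordinate, we give the minimax risk of screening up to universal constants. The formula involves only the overlap of two independent random signals. As a consequence, if the mean $\mu$ is bounded and pieces of the anomaly of size $D$ can be detected, then all but $O(D)$ of its points can be confined to $O(\mu^2D^2)$ coordinates, whatever the anomaly family and the ambient dimension. Next, we let the mean be unknown and unbounded. We prove that the size of the anomaly can be estimated once the mean exceeds the threshold for detecting its pieces by any factor larger than $\sqrt2$. We also prove that $\sqrt2$ cannot be lowered, although for unstructured anomalies the two thresholds are known to coincide.

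## 1 Introduction

Many data analysis tasks search for a group of observations with unusually high values, such as a stretch of a time series, a bicluster of a matrix, or a region of a network. The standard model is the structured normal means model [1, 2]. Observations in an unknown set $A$, the *anomaly*, have mean $\mu>0$, all others have mean zero, and $A$ belongs to a known *anomaly family*.

General theory is available at two extremes. For *detection*, Zheng and Wang [3] showed that an optimized second moment determines the threshold of an arbitrary set of means within a factor of two, answering a question of Abdalla, Paouris and Vershynin [4]. For *exact recovery*, Krishnamurthy [5] gave minimax bounds for arbitrary finite families. Applications often lie between these extremes. The anomaly is evidently present, but any estimate of it has many errors.

Chitra, Ding, Lee and Raphael [6] showed that the maximum likelihood estimator (MLE) can then substantially overestimate $|A|$. They proposed estimating $|A|$ first, by fitting a Gaussian mixture. They proved this asymptotically unbiased when $|A|$ is proportional to the number $n$ of observations and $\mu\ge C\sqrt{\log n}$, and their simulations suggest that it works down to the detection threshold. However, the mixture fit ignores the anomaly family. When $\mu$ is bounded and $|A|=o(\sqrt n)$, the empirical distribution of the data cannot be distinguished from that of pure noise.

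For *unstructured* anomalies the intermediate regime is well understood. Meinshausen and Rice [7] estimated the size in part of the detectable region, and Cai, Jin and Low [8] did so in all of it. Screening and selection with errors are studied in [9, 10, 11]. For general families, one can treat the total signal as a linear functional on a union of convex sets. The resulting bounds of Cai and Low [12] differ by the square root of the logarithm of the number of sets, which can be a power of $n$.

This leaves two questions for a general anomaly family. (1) How well can an anomaly be localized when it cannot be recovered? (2) Can its size be estimated as soon as it can be detected?

First, we answer (1) for every down-closed set of nonnegative means. Theorem 1 gives the entire minimax trade-off between missed signal and retained coordinates, up to universal constants. It needs no convexity, symmetry or entropy condition. One point on this trade-off curve shows that the ability to detect always yields the ability to localize (Corollary 2).

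Next, we answer (2). Fitting the mixture inside a screened set estimates the size, without knowledge of $\mu$, at any multiple larger than $\sqrt2$ of the detection threshold (Theorem 2). At any smaller multiple, there are families for which the size cannot be estimated even within a polynomial factor (Theorem 3).

The results are information-theoretic, and we make no claim about running time. Proofs are in the appendices.

## 2 Background: Structured Anomalies, Screening and Detection

### 2.1 Problem Formulation

Let $\mathcal S$ be a family of subsets of $[n]=\{1,\dots,n\}$. Following [6], we write $\mathbf X\sim\mathrm{ASD}_{\mathcal S}(A,\mu)$ when $A\in\mathcal S$ and $\mathbf X\sim N(\mu\mathbf 1_A,I_n)$.

A *fragment* is a subset of a member of $\mathcal S$. The family is *hereditary* if it contains all its fragments. Examples include:

- all sets of size at most $k$;
- all sets that meet few blocks of a partition;
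- the edge sets of the graphs in a class closed under subgraphs;
- all subsets of intervals, submatrices or connected subgraphs of a given size, which model regions where only some points are affected.

Our upper bounds hold for every family. The matching lower bounds are for hereditary families. Without heredity, a conspicuous part of the anomaly could encode all the rest.

To allow unequal means, call $\Theta\subseteq[0,\infty)^n$ *solid* if $\theta\in\Theta$ and $0\le v\le\theta$ imply $v\in\Theta$. An anomaly family gives the solid set
$$\Theta(\mathcal S,\mu)=\{\theta:0\le\theta\le\mu\mathbf 1_A\text{ for some }A\in\mathcal S\}.$$
Write $\theta(R)=\sum_{j\in R}\theta_j$. All procedures may be randomized.

**Screening Problem.** Given $\mathbf X\sim N(\theta,I_n)$ with $\theta\in\Theta$, find a small set $\widehat R\subseteq[n]$ that carries most of $\theta$. At price $\tau>0$ per retained coordinate, the minimax risk is
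$$\mathrm{Risk}(\Theta,\tau)=\inf_{\widehat R}\ \sup_{\theta\in\Theta}\ E_\theta\big[\theta(\widehat R^c)+\tau|\widehat R|\big].$$

**Size Problem.** Given $\mathbf X\sim\mathrm{ASD}_{\mathcal S}(A,\mu)$ and $\mathcal S$, estimate $|A|$.

### 2.2 Detection and Overlaps

**Definition 1.** The *detection size* $D(\mathcal S,\mu)$ is the least integer $d\ge1$ for which some test of the mean $0$ against $\{\mu\mathbf 1_B:B\text{ a fragment},\ |B|=d\}$ has type I error plus worst type II error less than $1/2$. The condition holds vacuously if there is no such fragment.

The detection size limits size estimation. Let $\mathcal S$ be hereditary and $D=D(\mathcal S,\mu)\ge2$. Thresholding an estimator $\widehat k$ at $(D-1)/2$ gives a test, so
$$\max_{A\in\mathcal S}P\Big(\big|\widehat k-|A|\big|\ge\tfrac{D-1}2\Big)\ge\tfrac14. \tag{1}$$

Throughout, priors have finite support, and a prime on a random signal denotes an independent copy. The *energy* of a random vector $v\ge0$ is
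$$\mathcal E(v)=\log E\,e^{\langle v,v'\rangle}.$$
The quantity $e^{\mathcal E(v)}$ is the second moment of the likelihood ratio between the mixture of the laws $N(v,I_n)$ and pure noise [13]. Hence, if $\mathcal E(v)\le\log2$, every test between these two has total error at least $1/2$. We use this in the following form.

**Proposition 1.** *Let $D=D(\mathcal S,\mu)$. Every random fragment $B$ with $Ee^{\mu^2|B\cap B'|}\le2$ satisfies $E|B|\le2D$. If some fragment has $D$ elements, then $\mu^2D>\log2$.*

## 3 Relating Screening Risk to Overlaps in the Anomaly Family

The screening risk is determined by the largest signal whose energy is small *relative to its mass*. Define
$$\omega(\Theta,\tau)=\sup\big\{E\|v\|_1:\ v\text{ a random element of }\Theta,\ \ \mathcal E(v)\le\tau\,E\|v\|_1\big\}.$$
For a given mass, minimizing $e^{\mathcal E(v)}$ is a convex quadratic problem in the law of $v$. Since $\mathcal E(v)\ge\|Ev\|_2^2$, we have $\omega\le\tau n$, with equality for the whole orthant.

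**Theorem 1.** *There is a universal constant $C$ such that, for every $n$, every nonempty solid $\Theta\subseteq[0,\infty)^n$ and every $\tau>0$,*
$$\tfrac14\,\omega(\Theta,\tau)\ \le\ \mathrm{Risk}(\Theta,\tau)\ \le\ C\,\omega(\Theta,\tau).$$

The substance is the upper bound. Under a prior, the best rule keeps the coordinates whose posterior mean exceeds $\tau$. If this rule misses much of the signal, we want to turn the missed part into a vector $v$ of low energy. There are two obstacles. The rest of the signal may be plainly visible, so that the data are far from pure noise and comparisons with the null, such as that of [3], do not apply. Also, the missed part depends on the noise, whereas $v$ must not.

Lemma 1 removes both obstacles. It shrinks each coordinate of the signal by a geometric average, over the noise, of the factor by which its posterior mean exceeds a threshold. It then bounds the energy of the shrunken signal using only *truncated* posterior means. A potential argument applies this bound on all time scales at once, which avoids logarithmic losses.

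For anomaly families, Theorem 1 takes the following form.

**Corollary 1.** *Let $\lambda>0$ and $\omega=\omega(\Theta(\mathcal S,\mu),\mu/\lambda)$. Then*
$$\inf_{\widehat R}\max_{A\in\mathcal S}E\Big[|A\setminus\widehat R|+\frac{|\widehat R|}{\lambda}\Big]\le \frac{C\omega}\mu .$$
*If $\mathcal S$ is hereditary, the left side is at least $e^{-2\mu^2}\omega/(4\mu)$.*

Thus the trade-off is determined up to constants for every hereditary family when $\mu$ is bounded, including when $\mu\to0$.

### 3.1 Screening at the Detection Threshold

One value of the price links screening to detection.

**Corollary 2.** *Let $\mu\le\bar\mu$ be known, and let $D=D(\mathcal S,\mu)$. There are constants $C,c>0$, depending only on $\bar\mu$, with the following properties.*

1. *Some rule satisfies $E|A\setminus\widehat R|\le CD$ and $E|\widehat R|\le C\mu^2D^2$ for all $A\in\mathcal S$.*
2. *Some estimator satisfies $E\big|\widehat k-|A|\big|\le CD$ for all $A\in\mathcal S$.*

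*If $\mathcal S$ is hereditary and $D\ge2$, then each statement is false with $c$ in place of $C$.*

On $N$ unstructured coordinates, the sum of the observations detects anomalies of size about $\sqrt N/\mu$. So Corollary 2 identifies $\mu^2D^2$ as the effective number of coordinates of an arbitrary family. At bounded means, whatever structure contributes to detecting fragments can be matched, up to constants, by discarding coordinates and summing the rest.

## 4 Estimating the Size when the Mean is Unknown

Sparse problems often have $\mu$ of order $\sqrt{\log n}$. There a constant factor in $\mu$ changes $D$ by a power of $n$, so the exact constant matters. In this section $\mu$ is unknown and unbounded.

### 4.1 A Screen-then-Fit Estimator

By adding and subtracting independent noise, we split $\mathbf X$ into independent Gaussian samples. Most of the information is used to choose a set $\widehat R$. The remaining sample is $U\sim N(\mu\mathbf 1_A,\sigma^2I_n)$, and we fit a two-component mixture to $(U_j)_{j\in\widehat R}$ by the method of moments. With $b=t|\widehat R|^{1/2}$ for a constant $t$, set
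$$\widehat M=\Big(\sum_{j\in\widehat R}U_j-b\Big)_+,\qquad \widehat k=\frac{\widehat M^2}{\big(\sum_{j\in\widehat R}(U_j^2-\sigma^2)\big)_++b}, \tag{2}$$
and $\widehat k=0$ if $\widehat R$ is empty. Here $\widehat M$ estimates the total signal $\mu|A|$, and $\widehat k$ estimates $|A|$.

**Theorem 2.** *For $\delta,\varepsilon\in(0,1)$ there is $K=K(\delta,\varepsilon)$ with the following property. Let $\mathcal S$ be any family, let $\mu_0>0$, and put $D=D(\mathcal S,\mu_0)$. One can choose the rule $\widehat R$ and the constants $\sigma,t$, depending only on $(\mathcal S,\mu_0,\delta,\varepsilon)$, so that for all $A\in\mathcal S$ and all $\mu\ge(\sqrt2+\delta)\mu_0$:*

*(a) $E|A\setminus\widehat R|\le\varepsilon|A|+KD$ and $E|\widehat R|\le K(\mu_0^2D^2+\mu|A|)$;*

*(b) with probability at least $1-\varepsilon$,*
$$\Big|\frac{\widehat M}\mu-|A|\Big|\le\varepsilon|A|+KD,\qquad \big|\widehat k-|A|\big|\le\varepsilon|A|+KD\max\Big(1,\frac{\mu_0}{\mu^2}\Big).$$

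Letting $\varepsilon\to0$ slowly, the size is consistently estimable when $|A|/D\to\infty$, provided $\mu$ is either known or bounded away from zero. No lower bound on $|A|/n$ is needed. The extra factor for a small unknown mean is already necessary without structure, where $D$ is of order $\sqrt n/\mu$ but the error is at least of order $\sqrt n/\mu^2$ [14].

### 4.2 The Factor $\sqrt2$ is Necessary

Consider unstructured anomalies of size $n^{1-\beta}$, with $1/2<\beta\le3/4$ and $\mu^2=2r\log n$. Detection requires $r>\beta-1/2$, while the estimator of Meinshausen and Rice [7] requires $r>2\beta-1$. This is exactly a factor $\sqrt2$ in $\mu$, and Cai, Jin and Low [8] removed it. For structured anomalies it cannot be removed.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $c>0$ and a sequence $n\to\infty$ of hereditary families $\mathcal S$, means $\mu_0$, numbers $k$, and pairs of priors on $\mathcal S$ such that:*

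- *under the first prior, $n^cD(\mathcal S,\mu_0)\le|A|\le k$;*
- *under the second prior, $|A|\ge n^ck$;*
- *at the known mean $\mu=(\sqrt2-\delta)\mu_0$, the total variation distance between the two laws of $\mathbf X$ tends to zero.*

In the construction, the anomaly is scattered over many blocks. It is detected through blocks that contain several unusually large observations. Such blocks reveal higher moments of the number of anomalous points per block, but not the first moment.

## 5 Conclusion

We determined the minimax trade-off between missed signal and retained coordinates for every solid set of nonnegative means. We also showed that $\sqrt2$ is the exact worst-case ratio between the signal strengths needed to size and to detect an anomaly in a hereditary family. The proposal of [6] to estimate the size by a mixture fit therefore extends to every family and to anomalies of sublinear size, provided the fit follows screening.

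Three questions remain. The first is which families admit efficient screening rules, since ours come from the minimax theorem. The second is to find the screening risk of families that are not hereditary, for which we give only upper bounds. The third is to treat means of both signs and Poisson counts, since Lemma 1 uses both nonnegativity and Gaussian noise.

## Appendix A: Preliminary Facts and Main Lemmas

### A.1 Preliminary Facts

Using an independent Brownian bridge, we can generate from $\mathbf X\sim N(\theta,I_n)$ a path $Y(t)=t\theta+W(t)$, $0\le t\le1$, where $W$ is a standard Brownian motion. In the analysis the path continues beyond time $1$. Let $\mathcal F_t$ be its filtration.

Given a prior $\pi$, we write $E_\theta$ for expectation given $\theta$, and $E$ for the joint expectation. The posterior and its mean are
$$\pi_t(\theta)\propto\pi(\theta)e^{\langle\theta,Y(t)\rangle-t\|\theta\|_2^2/2},\qquad m(t)=\sum_\theta\pi_t(\theta)\,\theta .$$
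This is the stochastic localization process of [15]. The process $m$ is a bounded continuous martingale. Given $\mathcal F_t$, the future increments of $Y$ form the same experiment with prior $\pi_t$. We use four standard facts.

**(F1) Filtering** [16]. The process $I(t)=Y(t)-\int_0^tm(s)\,ds$ is a Brownian motion under the joint law, and $d\pi_t(\theta)=\pi_t(\theta)\langle\theta-m,dI\rangle$.

**(F2) Entropy** [17]. The Kullback–Leibler divergence of the law of $(Y(t))_{t\le T}$ from Wiener measure is $\frac12\int_0^TE\|m(t)\|_2^2\,dt$. By Jensen's inequality it is at most $\mathcal E(\sqrt T\theta)$.

**(F3) Reverse hypercontractivity** [18, 19]. Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $(1-p)I_n$, where $0<p<1$. For $f,g\ge0$,
$$Ef(Z)g(Z')\ge(Ef(Z)^p)^{1/p}(Eg(Z')^p)^{1/p}.$$

**(F4) Minimax** [20]. With finitely many actions, the minimax risk is attained and equals the supremum of the Bayes risks of finitely supported priors. Indeed, the randomized rules form a convex weak-\* compact set on which the risk at each $\theta$ is affine and continuous.

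**Proof of Proposition 1.** With $\chi=e^{\mu^2}-1$,
$$Ee^{\mu^2|B\cap B'|}=\sum_{T\subseteq[n]}\chi^{|T|}P(T\subseteq B)^2 .$$
Suppose $M=E[|B|;\,|B|\ge D]\ge D$. Draw $B$ from its law reweighted by $|B|\mathbf 1\{|B|\ge D\}/M$, and let $B^*$ be a uniform $D$-element subset of it. For $T\neq\varnothing$,
$$P(T\subseteq B^*)\le\frac1M E\Big[|B|\Big(\frac D{|B|}\Big)^{|T|};\ T\subseteq B,\ |B|\ge D\Big]\le P(T\subseteq B).$$
So $\mathcal E(\mu\mathbf 1_{B^*})\le\log2$, which contradicts the definition of $D$. Hence $M<D$ and $E|B|\le2D$. Likewise, a fixed fragment of size $D$ must have energy $\mu^2D>\log2$. ∎

### A.2 Main Lemmas

Fix a prior on $[0,\infty)^n$, time windows $\Delta_j\in[0,1]$ and levels $\tau_j>0$. Put
$$m_j^*(t)=\max_{s\le t}m_j(s),\qquad \ell_j(\theta)=E_\theta\log_+\frac{m_j^*(\Delta_j)}{\tau_j},\qquad \bar\theta_j=\theta_je^{-\ell_j(\theta)} .$$
The shrunken signal $\bar\theta$ is a function of $\theta$ alone.

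**Lemma 1.** *(a) Let $\Gamma=\sum_j\int_0^{\Delta_j}\min(m_j(t),\tau_j)^2\,dt$. Then*
$$E\exp\Big(\tfrac14\sum_j\Delta_j\bar\theta_j\bar\theta_j'\Big)\le E\,e^{\Gamma/2}.$$
*(b) Suppose $\|\theta\|_1\le L$ under the prior, and $\Delta_j=\Delta$ and $\tau_j=\tau\le\alpha<1$ for all $j$. Then for $\eta\in[0,1]$ and $\kappa=(1-\alpha)^3/2$,*
$$E\prod_j\Big(1+\eta\big(e^{\kappa\Delta\bar\theta_j\bar\theta_j'}-1\big)\Big)\le\exp\Big(\frac{\eta\tau L}{2\alpha}\Big).$$

*Proof.* **Step 1: an interpolation.** Let $c_j(t)=\min(1,\tau_j/m_j^*(t))$, which is nonincreasing in $t$. For each $\theta$ in the support of the prior, set
$$u_j(\theta,t)=E_\theta[\log c_j(\Delta_j)\mid\mathcal F_t],\qquad v_j(\theta,t)=\theta_je^{u_j(\theta,t)} .$$
Then $v_j(\theta,0)=\bar\theta_j$, and $0\le v_j(\theta,t)\le c_j(t)\theta_j$ for $t\le\Delta_j$.

Write $\xi=\theta-m(t)$. The process $u_j$ is a bounded $P_\theta$-martingale, so martingale representation gives an $\mathbb R^n$-valued process $g_j=g_j(\theta,t)$ with
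$$du_j=\langle g_j,dY-\theta\,dt\rangle=\langle g_j,dI-\xi\,dt\rangle .$$
This identity also holds under the mixture law of $Y$, which is equivalent to $P_\theta$ on $\mathcal F_1$. We work under the mixture law. Below, $\theta,\theta'$ are summation indices, and primes mark quantities evaluated at $\theta'$.

Fix $\kappa\in(0,1]$ and $\Omega\subseteq[n]$. Call $j$ *active* at time $t$ if $j\in\Omega$ and $t<\Delta_j$. Put $k_j=\kappa(\Delta_j-t)v_jv_j'$ for active $j$, and $k_j=0$ otherwise. Define
$$N(\theta,\theta')=\pi_t(\theta)\pi_t(\theta')e^{\sum_jk_j},\qquad H^\Omega_t=\sum_{\theta,\theta'}N(\theta,\theta').$$
The process $H^\Omega$ is bounded, and
$$H_0^\Omega=E\exp\Big(\kappa\sum_{j\in\Omega}\Delta_j\bar\theta_j\bar\theta'_j\Big),\qquad H_1^\Omega=1.$$

**Step 2: the drift.** Let $a=\sum_jk_jg_j$ and $a'=\sum_jk_jg_j'$. By (F1) and Itô's formula, the drift of $N$, divided by $N$, is
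$$\langle\xi,\xi'\rangle+\langle\xi,a'\rangle+\langle\xi',a\rangle+\tfrac12\|a+a'\|_2^2+\tfrac12\sum_jk_j\|g_j+g_j'\|_2^2-\kappa\sum_{j\text{ active}}v_jv_j' .$$
The terms $\langle\xi,a\rangle$ and $\langle\xi',a'\rangle$ have cancelled against the drifts of $u$ and $u'$. Since $k_j\ge0$ and $\frac12\|x+y\|_2^2\ge2\langle x,y\rangle$, the expression is at least
$$\tfrac12\langle\xi,\xi'\rangle-\kappa\sum_{j\text{ active}}v_jv_j'+\tfrac12Q,\qquad Q=\langle\xi+2a,\xi'+2a'\rangle+4\sum_jk_j\langle g_j,g_j'\rangle .$$

We claim that $\sum_{\theta,\theta'}NQ\ge0$. For $l\in[n]$ and $z,z'\in\mathbb R$, let
$$G_l(z,z')=\sum_{\theta,\theta'}\pi_t(\theta)\pi_t(\theta')\exp\Big(z\xi_l+z'\xi_l'+\sum_jk_je^{2zg_{jl}+2z'g_{jl}'}\Big).$$
Each term of the inner sum is a function of $(\theta,z)$ times the same function of $(\theta',z')$. The kernel $e^{\langle x,y\rangle}$ is positive semidefinite, so $G_l$ is a smooth positive semidefinite kernel. Therefore $\partial_z\partial_{z'}G_l(0,0)\ge0$. The sum of these derivatives over $l$ is $\sum NQ$, which proves the claim.

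For a function $f$ of $\theta$, put $\|f\|_N^2=\sum_{\theta,\theta'}N(\theta,\theta')f(\theta)f(\theta')$. This defines a seminorm that is monotone on nonnegative functions, and $\|1\|_N^2=H^\Omega$. We have shown that
$$\text{drift of }H^\Omega\ \ge\sum_{j\text{ active}}\Big(\tfrac12\|\xi_j\|_N^2-\kappa\|v_j\|_N^2\Big). \tag{3}$$
Let $b_j=\min(m_j,\tau_j)$, so that $c_jm_j\le b_j$. For active $j$,
$$\|v_j\|_N\le c_j\|\theta_j\|_N\le\|\xi_j\|_N+b_j\sqrt{H^\Omega}. \tag{4}$$

**Step 3: part (a).** Take $\Omega=[n]$ and $\kappa=1/4$. By (3) and (4), the drift of $H^\Omega$ is at least $-\frac12H^\Omega\sum_{j\text{ active}}b_j^2$. So $H^\Omega_t\exp\big(\frac12\int_0^t\sum_{j\text{ active}}b_j^2\,ds\big)$ is a bounded submartingale. Comparing times $0$ and $1$ proves (a).

**Step 4: part (b).** The inequality $1-e^{-k_j}\le k_j$ gives $H^\Omega\le H^{\Omega\setminus j}+\|v_j\|_N^2$. Since $b_j\le\alpha$, (4) yields
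$$(1-\alpha)\|v_j\|_N\le\|\xi_j\|_N+b_j\sqrt{H^{\Omega\setminus j}} .$$
Using $(x+y)^2\le x^2/(1-\alpha)+y^2/\alpha$, we get
$$(1-\alpha)^3\|v_j\|_N^2\le\|\xi_j\|_N^2+b_j^2H^{\Omega\setminus j}/\alpha.$$
So the drift of $H^\Omega$ is at least $-\frac1{2\alpha}\sum_{j\in\Omega}b_j^2H^{\Omega\setminus j}$.

Let $\bar H$ be the average of $H^\Omega$ when each coordinate belongs to $\Omega$ independently with probability $\eta$. Since $H^{\Omega\setminus j}\le H^\Omega$, the average of $\mathbf 1\{j\in\Omega\}H^{\Omega\setminus j}$ is at most $\eta\bar H$. Also $\sum_jb_j^2\le\tau\|m\|_1\le\tau L$. Hence $\bar H_te^{\eta\tau Lt/(2\alpha)}$ is a submartingale. This proves (b), because $\bar H_0$ is its left side. ∎

The next lemma says that a coordinate which is shrunk substantially has a large posterior mean at a later time. Reverse hypercontractivity is used for related comparisons of signal strengths in [3, 21].

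**Lemma 2.** *Let $0<p<1$ and $\Lambda\ge1$, and let $0<\Delta_j=(1-p)^2T$. Put $q_j(\theta)=P_\theta(m_j(T)<\tau_j/\Lambda)$. Then*
$$E[\theta_j\,\ell_j(\theta)\,q_j(\theta)]\le\frac{m_j(0)}{p\Lambda^p}.$$

*Proof.* Let $F_x=\{m_j^*(\Delta_j)>\tau_je^x\}$ and $G=\{m_j(T)<\tau_j/\Lambda\}$. By Doob's maximal inequality,
$$E[\theta_j\mathbf 1_{F_x\cap G}]=E[m_j(T)\mathbf 1_{F_x\cap G}]\le\frac{\tau_j}\Lambda P(F_x)\le\frac{m_j(0)e^{-x}}\Lambda .$$
Under $P_\theta$, the standardized vectors $Y(\Delta_j)$ and $Y(T)$ have correlation $1-p$. The event $G$ depends only on $Y(T)$, and it is independent of $F_x$ given $Y(\Delta_j)$. Apply (F3) to $f=P_\theta(F_x\mid Y(\Delta_j))$ and $g=\mathbf 1_G$. Since $f^p\ge f$, we obtain $P_\theta(F_x)\,q_j(\theta)\le P_\theta(F_x\cap G)^p$. Hölder's inequality now gives
$$E[\theta_jP_\theta(F_x)q_j(\theta)]\le m_j(0)\,(e^{-x}/\Lambda)^p .$$
Integrate over $x>0$, using $\ell_j(\theta)=\int_0^\infty P_\theta(F_x)\,dx$. ∎

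## Appendix B: Proof of Theorem 1 and Corollaries 1, 2

In this appendix the price in Theorem 1 is denoted by $\tau_0$. We put
$$\omega=\omega(\Theta,\tau_0),\qquad\nu=\omega/\tau_0 .$$
We may assume $\Theta\ne\{0\}$, so that $\nu>0$. The letter $C$ denotes universal constants. Lemmas 3–5 hold for every prior on $\Theta$.

### B.1 Preliminary Lemmas

**Lemma 3.** *For any windows $\Delta_j\in[0,1]$, levels $\tau_j>0$ and $\Lambda\ge1$,*
$$\sum_j\sqrt{\Delta_j}\Big(E\big[m_j(4\Delta_j);\ m_j(4\Delta_j)<\tau_j/\Lambda\big]-\frac{2m_j(0)}{\sqrt\Lambda}\Big)\le2\omega+\frac2{\tau_0}\log Ee^{\Gamma/2}.$$

*Proof.* By the definition of $\omega$, every random $v\in\Theta$ satisfies $E\|v\|_1\le\omega+\mathcal E(v)/\tau_0$. Take $v_j=\frac12\sqrt{\Delta_j}\,\bar\theta_j$, so that $v\in\Theta$ by solidity. Lemma 1(a) then bounds $\sum_j\sqrt{\Delta_j}E\bar\theta_j$ by the right side.

Now use Lemma 2 with $p=1/2$. The expectation on the left side is $E[\theta_jq_j]$. Since $1\le e^{-\ell}+\ell$,
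$$E[\theta_jq_j]\le E\bar\theta_j+E[\theta_j\ell_jq_j]\le E\bar\theta_j+2m_j(0)/\sqrt\Lambda .\qquad∎$$

**Lemma 4.** *Let $\tau\ge\tau_0$, $h=(\tau_0/\tau)^2$ and $U\subseteq[n]$. Then*
$$E\sum_{j\in U}\min(m_j(h),\tau)\le\tfrac14\sum_{j\in U}m_j(0)+C\nu\tau .$$

*Proof.* For any $\mathcal F_h$-measurable $R\subseteq U$, the left side is at most $E[\theta(U\setminus R)+\tau|R|]$. We build one set for each scale of $\theta(U)$ and then select a scale, in the spirit of [22].

Let $L_i=2^i\tau/\tau_0^2$. Class $0$ consists of the $\theta$ with $\theta(U)\le L_0$, and class $i\ge1$ of those with $L_{i-1}<\theta(U)\le L_i$. We ignore classes of prior probability zero. Let $E_i$ and $m^{(i)}$ refer to the prior conditioned on class $i$, and put $M_i=E_i\theta(U)$.

*One class.* If $M_i<2^{30}\nu\tau$, take $R_i=\varnothing$. Otherwise apply Lemma 3 to the conditioned prior with $\Lambda=2^{14}$. Use zero windows outside $U$, and on $U$ use the common window $\Delta$ and level $s$ given by
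$$\sqrt\Delta=\frac{32\omega}{M_i}\le2^{-25}\frac{\tau_0}\tau,\qquad s=\frac{\tau_0}{64\sqrt\Delta}=\frac{M_i}{2^{11}\nu}.$$
Set $R_i=\{j\in U:m_j^{(i)}(4\Delta)\ge s/\Lambda\}$, which is $\mathcal F_{h/2}$-measurable.

We have $\Gamma\le\Delta sL_i$ and $E_i\Gamma\le\Delta sM_i$. It follows that $\log E_ie^{\Gamma/2}\le\Delta sM_i$. For $i\ge1$ this is because $L_i\le2M_i$. For $i=0$ it is because $\Delta sL_0\le1$ and $e^{x/2}\le1+x$ on $[0,1]$. Lemma 3 thus gives $E_i\theta(U\setminus R_i)\le(\frac1{64}+\frac1{16}+\frac1{32})M_i$. In either case,
$$E_i\,\theta(U\setminus R_i)\le M_i/8+C\nu\tau. \tag{5}$$

A nonempty $R_i$ satisfies
$$|R_i|\le\frac{2^{25}\nu}{M_i}\sum_{j\in U}m_j^{(i)}(4\Delta),$$
and the sum is at most $L_i$ for every value of the data. So $|R_i|\le C\nu$ for $i\ge1$. Moreover, $\tau|R_0|$ has mean at most $M_0/32$ in class $0$ and is always at most $L_0/32$. Hence $\tau E|R_0|\le E\theta(U)/32$.

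*Selecting a class.* For $i\ge1$ let
$$S_i=\frac2h\sum_{j\in R_i}\big(Y_j(h)-Y_j(h/2)\big)=\theta(R_i)+Z_i .$$
Given $\theta$ and $\mathcal F_{h/2}$, the variable $Z_i$ is centered with variance $2|R_i|/h\le C\nu\tau L_0$. Let $\hat\imath\ge1$ maximize $S_i-L_i/32$, and put $R=R_0\cup R_{\hat\imath}$, with absent sets taken to be empty.

Let $V=\max_l(Z_l-L_l/32)_+$. Since $(z-x)_+\le z^2/(4x)$, we have $EV\le\sum_l8EZ_l^2/L_l\le C\nu\tau$. If $\theta$ is in class $i\ge1$, then
$$\theta(R_{\hat\imath})\ge\theta(R_i)+Z_i-L_i/32-V,\qquad L_i/32\le\theta(U)/16 .$$
Together with (5), this gives
$$E[\theta(U\setminus R)+\tau|R|]\le\big(\tfrac18+\tfrac1{16}+\tfrac1{32}\big)E\theta(U)+C\nu\tau .\qquad∎$$

Lemma 4 controls small posterior means. We next show that all but $O(\nu)$ of the large ones change quickly, each on its own time scale. Put
$$\varphi(y)=\frac y{1+y},\qquad y_j(t)=\frac{m_j(t)}\tau,\qquad z_j(t)=\max(1,y_j(t)).$$
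Note that $\frac12\min(1,y)\le\varphi(y)\le\min(1,y)$, and that $\varphi(y_j(t))$ is a supermartingale.

**Lemma 5.** *Let $\tau\ge\tau_0$, $h=(\tau_0/\tau)^2$ and $d_j=\varphi(y_j(0))-E\varphi\big(y_j(h/z_j(0)^2)\big)\ge0$. Then*
$$\sum_j\varphi(y_j(0))\le C\nu+48\sum_jz_j(0)\,d_j .$$

*Proof.* Write $m_j,y_j$ for the values at time $0$, and let $U=\{j:y_j\le1\}$. By Lemma 4,
$$\sum_{j\in U}E\varphi(y_j(h))\le\tfrac12\sum_{j\in U}\varphi(y_j)+C\nu .$$
Therefore $\sum_U\varphi(y_j)\le2\sum_Ud_j+C\nu$.

For $j\notin U$ let $\sqrt{\Delta_j}=a\tau_0/m_j$ with $a=2^{-29}$, so that $4\Delta_j\le h/y_j^2$. Call $j$ *slow* if $P(m_j(4\Delta_j)\ge m_j/2)>1/2$. For slow $j$, Markov's inequality gives
$$E[m_j(4\Delta_j);\ m_j(4\Delta_j)<4m_j]\ge m_j/8 .$$
Let $J$ be the set of slow coordinates. Apply Lemma 3 with these windows and levels $\tau_j=2^{12}m_j$ on $J$, zero windows elsewhere, and $\Lambda=2^{10}$. Since $\Gamma\le2^{24}a^2\tau_0^2|J|$, we obtain
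$$a\tau_0|J|/16\le2\nu\tau_0+a\tau_0|J|/32 .$$
Thus $|J|\le C\nu$.

Finally, let $j\notin U\cup J$, and put $y=y_j>1$ and $\tilde y=y_j(4\Delta_j)$. Then $E\tilde y=y$, and $\tilde y<y/2$ with probability at least $1/2$. So
$$d_j\ge\varphi(y)-E\varphi(\tilde y)=E\frac{(\tilde y-y)^2}{(1+y)^2(1+\tilde y)}\ge\frac12\cdot\frac{y^2/4}{(2y)^2(3y/2)}=\frac1{48y}.$$
Hence $\varphi(y_j)\le1\le48z_j(0)d_j$. Adding the three groups proves the lemma. ∎

The last lemma gives the lower bounds. The Bayes risk of screening at price $\tau_0$ is $E\sum_j\min(m_j(1),\tau_0)$.

**Lemma 6.** *Suppose a prior satisfies $E\|\theta\|_1=xM$ and $\mathcal E(\sqrt2\,\theta)\le\tau_0M$, where $0<x\le1$. Then its Bayes risk is at least $x^2M/2$.*

*Proof.* Since $E\|m(t)\|_2^2$ is nondecreasing, (F2) with $T=2$ gives $E\|m(1)\|_2^2\le2\tau_0M$. Now apply to each $m_j(1)$ the inequality
$$\min(u,\tau_0)\ge x\min(u,\tau_0/x)\ge xu-\frac{x^2u^2}{4\tau_0},\qquad u\ge0. \qquad∎$$

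### B.2 Proof of Theorem 1

**Lower bound.** If $v$ is feasible in the definition of $\omega$, apply Lemma 6 with $\theta=v/\sqrt2$, $M=E\|v\|_1$ and $x=1/\sqrt2$.

**Upper bound.** Fix a prior on $\Theta$ and $\tau\ge\tau_0$, and let $h=(\tau_0/\tau)^2$. The function
$$\Psi_\tau(t)=E\sum_j\varphi(m_j(t)/\tau)$$
is nonincreasing in $t$. By Itô's formula, $\varphi(y_j(t))$ is a martingale minus a continuous increasing process $A_j(t)$. Moreover, $E\sum_j(A_j(\infty)-A_j(s))\le\Psi_\tau(s)$.

Apply Lemma 5 to the posterior $\pi_t$ and take expectations. By optional stopping,
$$\Psi_\tau(t)\le C\nu+48\,E\sum_jz_j(t)\big[A_j(t+h/z_j(t)^2)-A_j(t)\big]. \tag{6}$$
If $t<u\le t+h/z_j(t)^2$, then $u-t\le h$ and $z_j(t)\le\sqrt{h/(u-t)}$. So Fubini's theorem gives, on every path,
$$\int_s^\infty z_j(t)\big[A_j(t+h/z_j(t)^2)-A_j(t)\big]dt\le\int_s^\infty\!\!\int_0^h\sqrt{h/r}\,dr\,dA_j(u)=2h\,(A_j(\infty)-A_j(s)).$$
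Integrating (6) over $[s,s+384h]$ therefore yields
$$\Psi_\tau(s+384h)\le C\nu+\tfrac14\Psi_\tau(s)\le C\nu+\tfrac12\Psi_{2\tau}(s), \tag{7}$$
where the last step uses $\varphi(2y)\le2\varphi(y)$.

For $i\ge0$ let $t_i=4^{-i}/2$ and $\psi_i=\Psi_{2^{i+5}\tau_0}(t_i)$. Since $t_i-t_{i+1}=384\cdot4^{-i-5}$, (7) gives $\psi_i\le C\nu+\psi_{i+1}/2$. As every $\psi_i\le n$, we conclude that $\psi_0\le2C\nu$. Hence
$$E\sum_j\min(m_j(1/2),\tau_0)\le64\tau_0\psi_0\le C\omega .$$
The left side is the Bayes risk of screening from $Y(1/2)$. By (F4), a single rule that uses only $Y(1/2)$ has risk at most $C\omega$ on all of $\Theta$. ∎

### B.3 Proofs of Corollaries

Let $v\in\Theta(\mathcal S,\mu)$ be random and let $s\ge\mu^2$. Given $v$, include each $j$ in a set $B$ independently with probability $v_j/\sqrt{e^s-1}$. Then $B$ is a fragment, and
$$E|B|=\frac{E\|v\|_1}{\sqrt{e^s-1}},\qquad Ee^{s|B\cap B'|}=E\prod_j(1+v_jv_j')\le e^{\mathcal E(v)}. \tag{8}$$

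**Corollary 1.** The upper bound is Theorem 1 with $\tau_0=\mu/\lambda$. For the lower bound, take a feasible $v$ and use (8) with $s=2\mu^2$. Then apply Lemma 6 to $\theta=\mu\mathbf 1_B$, with $M=E\|v\|_1$ and $x^2=\mu^2/(e^{2\mu^2}-1)\ge e^{-2\mu^2}/2$. ∎

**Corollary 2.** Let $\rho=2D\sqrt{e^{\mu^2}-1}$, which lies between $2\mu D$ and $2e^{\bar\mu^2/2}\mu D$. By (8) and Proposition 1, $\mathcal E(v)\le\log2$ implies $E\|v\|_1\le\rho$.

Take $\tau_0=1/(4\rho)$. We claim that $\omega\le2\rho$. Otherwise some feasible $v$ has mass $M>2\rho$. Put $x=2\rho/M$. By Jensen's inequality, $\mathcal E(xv)\le x^2\tau_0M\le1/2$, while $xv$ has mass $2\rho$. This is a contradiction.

Theorem 1 now gives statement 1, with a rule that uses only $Y(1/2)$. For any such rule, the estimator $\widehat k=\frac2\mu\sum_{j\in\widehat R}(Y_j(1)-Y_j(1/2))$ satisfies
$$E\big|\widehat k-|A|\big|\le E|A\setminus\widehat R|+\sqrt{2E|\widehat R|}\big/\mu. \tag{9}$$
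This gives statement 2.

Let $\mathcal S$ be hereditary and $D\ge2$. By (1), every estimator has worst-case expected error at least $D/16$, so statement 2 fails for small $c$. Suppose statement 1 held with $c$. Then the lower bound in Corollary 1 would give $\omega=O(c\mu D)$, with a constant depending on $\bar\mu$. The rule from B.2 and (9) would then give error $O((c+\sqrt c)D)$, which is impossible for small $c$. ∎

## Appendix C: Proof of Theorem 2

Let $\alpha=\delta/20$ and $\mu_1=(\sqrt2+\delta)\mu_0$, so that
$$(1-\alpha)^8\mu_1^2/2\ge\mu_0^2. \tag{10}$$
If no fragment has $D$ elements, then $|A|<D$ for all $A$, and $\widehat R=\varnothing$ suffices. Otherwise $\mu_0^2D\ge1/2$ by Proposition 1, and so $\rho:=\mu_0D\ge1/2$. The constants $K_1,K_2,\dots$ depend only on $\delta$ and the accuracy parameters.

### C.1 Screening at One Scale

**Lemma 7.** *For $\zeta\in(0,1)$ and $L>0$, let*
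$$\Theta_L=\{\mu\mathbf 1_A:\ A\in\mathcal S,\ \ \mu|A|\le L,\ \ \mu_1\le\mu\le\zeta L/(4D)\}.$$
*There is a rule $R$, using only $Y(1-\alpha)$, such that $|R|\le K_1(\rho^2+L)$ always and $E_\theta\theta(R^c)\le\zeta L$ on $\Theta_L$.*

*Proof.* We may assume that $\Theta_L$ is nonempty. By (F4), with the sets of the allowed size as actions, it suffices to treat one prior on $\Theta_L$. Put
$$\sqrt\eta=\frac{4D\mu_1}{\zeta L}\le1,\qquad\tau=\frac\alpha{1+\eta L},\qquad\Delta=(1-\alpha)^3,\qquad\Lambda=\Big(\frac2{\alpha^2\zeta}\Big)^{1/\alpha}.$$
Take $R=\{j:m_j(1-\alpha)\ge\tau/\Lambda\}$. Then
$$|R|\le\frac{\Lambda L}\tau=\frac\Lambda\alpha\Big(L+\frac{16\mu_1^2D^2}{\zeta^2}\Big)\le K_1(\rho^2+L).$$

For $\theta=\mu\mathbf 1_A$ let $B=\{j\in A:\ell_j(\theta)\le\alpha\}$, where $\ell_j$ uses the window $\Delta$ and level $\tau$. Lemma 2 with $p=\alpha$ and $T=1-\alpha$ gives
$$E\theta(R^c)=\sum_jE[\theta_jq_j]\le E[\mu|B|]+\frac1\alpha\sum_jE[\theta_j\ell_jq_j]\le E[\mu|B|]+\frac{\zeta L}2 .$$

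It remains to bound $E[\mu|B|]$. Let $x=\mu/\mu_1\ge1$. Form $\tilde B$ by keeping each element of $B$ independently with probability $x\sqrt\eta=4D\mu/(\zeta L)\le1$.

For $j\in B$ we have $\bar\theta_j\ge(1-\alpha)\mu$. So for $j\in B\cap B'$, (10) and convexity give
$$e^{\kappa\Delta\bar\theta_j\bar\theta_j'}-1\ge e^{xx'\mu_0^2}-1\ge xx'(e^{\mu_0^2}-1).$$
By Lemma 1(b),
$$Ee^{\mu_0^2|\tilde B\cap\tilde B'|}=E\prod_{j\in B\cap B'}\big(1+\eta xx'(e^{\mu_0^2}-1)\big)\le e^{\eta\tau L/(2\alpha)}\le e^{1/2}<2 .$$
Proposition 1 gives $E|\tilde B|\le2D$, that is, $E[\mu|B|]\le\zeta L/2$. ∎

### C.2 Proof of the Theorem

**Part (a).** Take $\zeta=\varepsilon/8$. For $l\ge0$ let $R_l$ be the set from Lemma 7 with $L=L_l=2^l\rho$. Put
$$S_l=\frac2\alpha\sum_{j\in R_l}\big(Y_j(1-\alpha/2)-Y_j(1-\alpha)\big)=\mu|A\cap R_l|+Z_l .$$
Let $\hat l$ maximize $S_l-2\zeta L_l$. A maximizer exists because the $S_l$ take finitely many values. Set $\widehat R=R_{\hat l}$.

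Given the sets, $Z_l$ is centered Gaussian with variance $2|R_l|/\alpha\le K_2\rho L_l$. Let $V=\sup_l(|Z_l|-\zeta L_l)_+$. The inequality $(|z|-x)_+\le z^4/x^3$ gives
$$EV\le\sum_l\frac{3K_2^2\rho^2}{\zeta^3L_l}\le K_3\rho .$$
Let $i$ be the least index with $L_i\ge\mu|A|$, so that $L_i\le\rho+2\mu|A|$. Comparing $\hat l$ with $i$ shows that
$$\mu|A\cap\widehat R|-\zeta L_{\hat l}\ge\mu|A\cap R_i|-3\zeta L_i-2V. \tag{11}$$
In particular $EL_{\hat l}\le K_4(\mu|A|+\rho)$. Since $\rho\le2\rho^2$, this proves the bound on $E|\widehat R|$.

If $|A|<4D/\zeta$, the bound on the misses is trivial. Otherwise $\mu\mathbf 1_A\in\Theta_{L_i}$, and (11) gives
$$\mu E|A\setminus\widehat R|\le4\zeta L_i+2EV\le\varepsilon\mu|A|+K_5\mu_0D .$$
Dividing by $\mu\ge\mu_0$ proves (a).

**Part (b).** Now let $\zeta=\varepsilon/9$, and use the rule from (a) with accuracy $\varepsilon\zeta/8$. Put $U=\frac2\alpha(Y(1)-Y(1-\alpha/2))$ and $\sigma^2=2/\alpha$. The vector $U$ is independent of $\widehat R$. Write
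$$a=|A\cap\widehat R|,\qquad S=\sum_{j\in\widehat R}U_j,\qquad Q=\sum_{j\in\widehat R}(U_j^2-\sigma^2).$$
Given $\widehat R$, the variable $S$ has mean $\mu a$ and variance $\sigma^2|\widehat R|$. The variable $Q$ has mean $\mu^2a$ and variance $2\sigma^4|\widehat R|+4\sigma^2\mu^2a$.

For any $u>0$ we have $u\mu\sqrt a\le\zeta\mu^2a+u^2/(4\zeta)$. So, for $t=t(\delta,\varepsilon)$ large enough, Chebyshev's inequality shows that with probability at least $1-\varepsilon/2$,
$$|S-\mu a|\le b,\qquad|Q-\mu^2a|\le\zeta\mu^2a+b. \tag{12}$$
These inequalities are trivial when $\widehat R$ is empty.

On the event (12), $0\le\widehat M\le\mu|A|$ and $0\le\widehat k\le|A|/(1-\zeta)$. Thus only the lower bounds remain, and we may assume $|A|\ge KD$. For large $K$, part (a) and Markov's inequality show that with probability at least $1-\varepsilon/2$,
$$a\ge(1-\zeta)|A|,\qquad b^2\le K_6(\rho^2+\mu|A|).$$
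Work on the intersection of the two events. Since $\mu|A|\ge K\rho\ge K/2$, we have $b\le\zeta\mu|A|$ for large $K$. Hence $\widehat M\ge(1-3\zeta)\mu|A|$.

For $\widehat k$ we may also assume $|A|\ge KD\mu_0/\mu^2$. Then $\mu^2|A|\ge K\rho$ and $\mu^3|A|\ge K\mu_0^2D\ge K/2$. So $b\le\zeta\mu^2|A|$ for large $K$, and
$$\widehat k\ge\frac{(1-3\zeta)^2}{1+3\zeta}|A|\ge(1-\varepsilon)|A| .\qquad∎$$

## Appendix D: Proof of Theorem 3

### D.1 The Family and Its Detection Size

Choose $\gamma\in(0,1)$ such that $r=(\sqrt2-\delta)^2(1+\gamma)/2<1$. Choose $p\in(1,2]$ with $rp<1$, and put $\beta=(p-1)(1-rp)/p\in(0,1)$. Fix integers $t>5/\gamma$ and $T>4t/\beta$. For an integer $m\to\infty$, let
$$\mu_0^2=(1+\gamma)\log m,\qquad a=m^{2t},\qquad N=a^2m^4,\qquad g=m^{\beta/6},\qquad b=g^3 .$$
Thus $\mu^2=2r\log m$. Partition $n=Nm$ coordinates into $N$ blocks of size $m$. Let $\mathcal S$ consist of the sets that meet at most $2a$ blocks, each in at most $2b$ points. This family is hereditary.

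We show that $D(\mathcal S,\mu_0)\le2at$ for large $m$. Let $V$ count the blocks in which at least $t$ observations exceed $2\mu_0$. A block of pure noise is counted with probability
$$q_0\le(me^{-2\mu_0^2})^t=m^{-t(1+2\gamma)},$$
and every block is counted with probability at least $q_0$. A block with at least $t$ anomalous points is counted with probability at least
$$q_1=P(N(0,1)>\mu_0)^t=m^{-t(1+\gamma)/2-o(1)} .$$

A fragment of size $2at$ has at least $a/b$ such blocks, because the other blocks hold at most $2a(t-1)$ of its points. So under this fragment $EV=Nq_0+x$ with $x\ge x_0:=(a/b)(q_1-q_0)$, and $\operatorname{Var}V\le Nq_0+x$. Here $x_0\to\infty$ and
$$\frac{x_0^2}{Nq_0}\ge m^{t\gamma-4-\beta-o(1)}\to\infty .$$
By Chebyshev's inequality, both errors of the test $V>Nq_0+x_0/2$ tend to zero.

### D.2 The Priors

We use moment matching, as in [23], but leave the first moment unmatched. Let $y_s=s/T$ for $s=2,\dots,T$. Solve the invertible Vandermonde system
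$$\sum_{s=2}^Tw_sy_s^l=g^{2-l},\qquad l=2,\dots,T .$$
The $w_s$ remain bounded as $m\to\infty$. Writing $w_s=w_s^+-w_s^-$, define two measures on $(0,b]$:
$$\nu_0=g^{-2}\sum_sw_s^+\delta_{by_s},\qquad\nu_1=\delta_{g^2}+g^{-2}\sum_sw_s^-\delta_{by_s}.$$
Their moments of orders $2,\dots,T$ agree. Their total masses are at most $1+o(1)$, and their second moments are $O(g^4)$. The first moment of $\nu_1$ is at least $g^2$. The first moment of $\nu_0$ lies between $g$ and $O(g)$, because $\sum_sw_s^+y_s\ge\sum_sw_sy_s^2=1$.

Under prior $i\in\{0,1\}$, each block independently draws an intensity $\lambda$ from $(a/N)\nu_i$, with the remaining probability placed at $0$. Each coordinate of the block then joins $A$ independently with probability $\lambda/m$.

By Chernoff bounds, $A\in\mathcal S$ with probability $1-o(1)$. The size $|A|$ has mean $a\int\lambda\,d\nu_i$ and variance $O(ag^4)=o(a^2g^2)$. So for a constant $C'$, with probability $1-o(1)$,
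$$ag/2\le|A|\le k:=C'ag\quad\text{under prior }0,\qquad|A|\ge ag^2/2\quad\text{under prior }1 .$$
Conditioning on these events changes the laws of $\mathbf X$ by $o(1)$ in total variation. Since $g$ is a fixed positive power of $n$, the conditioned priors have the sizes required by the theorem. It remains to compare the unconditioned laws.

### D.3 Indistinguishability

Expectations below are under pure noise in one block. Let $\xi_j=e^{\mu X_j-\mu^2/2}-1$, and define $e_l$ by
$$F(z)=\prod_{j=1}^m\Big(1+\frac{z\xi_j}m\Big)=\sum_{l\ge0}e_lz^l .$$
The likelihood ratio of a block with intensity $\lambda$ is $F(\lambda)$. We have $Ee_1^2=(e^{\mu^2}-1)/m\le m$.

To bound the higher coefficients, note that $|1+w|\le1+\operatorname{Re}w+2|w|^p$ for all complex $w$. Also $E\xi_j=0$ and $E|\xi_j|^p\le2m^{rp(p-1)}$. Hence, for $|z|=m^\beta$,
$$E|F(z)|\le\exp\big(4|z|^pm^{-(p-1)(1-rp)}\big)=e^4 .$$
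Cauchy's integral formula gives $E|e_l|\le e^4m^{-\beta l}$.

Let $f_i$ be the likelihood ratio of one block under prior $i$. For large $m$ we have $f_i\ge1/2$, and
$$f_1-f_0=u+v,\qquad u=\frac aNd_1e_1,\qquad v=\frac aN\sum_{l>T}d_le_l,$$
where $d_l=\int\lambda^l\,d(\nu_1-\nu_0)$ satisfies $|d_l|\le2b^l$. Since $f_i\ge1/2$,
$$(\sqrt{f_1}-\sqrt{f_0})^2\le\min\big((u+v)^2,|u+v|\big)\le4u^2+2|v| .$$
Using $b=m^{\beta/2}$ and $\beta T/2>2t$, we obtain
$$N\,E(\sqrt{f_1}-\sqrt{f_0})^2\le16\,b^2m^{-3}+4e^4m^{2t}\sum_{l>T}m^{-\beta l/2}\longrightarrow0 .$$
The $N$ blocks are independent, and squared Hellinger distance is subadditive over products. So the Hellinger distance between the two laws of $\mathbf X$ tends to zero, and therefore so does their total variation distance. ∎
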